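# Network Classes of Convex Functions over the Real Space

Claude

*Autonomous unpublished manuscript*

### — A Classification up to Bounded Distortion, and Duality for M-convex and L-convex Functions —

**Abstract**

Murota and Shioura showed that M-convex and L-convex functions form two conjugate classes over the real space. We ask which other such pairs exist. A *network class* is a class of closed proper convex functions that contains those of one variable or of one difference, and is stable under substitution of variables, addition, partial minimization, translation, rescaling and limits. We classify network classes by their Hessians, up to factors that may depend on the class and on the number of variables. Apart from the class of all convex functions, the resulting types correspond one-to-one to bounded Lipschitz seminorms on the multiplicative group of nonzero reals, taken up to constant factors. In each of the corresponding conjugate classes, optimality at a relative interior point of the domain is decided by directions with at most two nonzero entries.

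Exactly two types contain a class in which Fenchel duality needs no constraint qualification: that of L$^\natural$-convexity and that of its signed analogue. Moreover, a finite sum of M$^\natural$-convex and L$^\natural$-convex functions, composed with arbitrary linear maps, has no duality gap unless the primal and dual problems are both infeasible. This extends Rockafellar's duality theorem for monotropic programming.

**Keywords:** discrete convex analysis, convex function, conjugacy, gain graph, monotropic programming.

## 1 Introduction

Discrete convex analysis [11] grew out of the attempt to explain why nonlinear network flow and related problems are well behaved. Its answer is a pair of function classes, M-convex and L-convex. Murota and Shioura [12] carried this pair over to closed proper convex functions of real variables. They proved that the two classes are conjugate, that optimality is tested along finitely many directions, and that the sets in either class are polyhedra. Their main example is the terminal cost of a network with convex arc costs.

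This leaves open how special the answer is. Over the reals there is no integrality requirement to single out the exchange directions, and one might expect many unrelated theories. In this paper we assume no exchange or lattice axiom. We start from the operations by which networks are assembled and ask what can result.

Let $\mathrm{Conv}_n$ be the set of closed proper convex functions $\mathbf R^n\to\mathbf R\cup\{+\infty\}$, and let $g^\bullet$ be the conjugate of $g$. A function $g\in\mathrm{Conv}_n$ is *L$^\natural$-convex* if

**(L$^\natural$F)** $\ g(p)+g(q)\ge g(p\vee(q-\alpha\mathbf 1))+g((p+\alpha\mathbf 1)\wedge q)\quad(p,q\in\mathbf R^n,\ \alpha\ge0)$.

The *M$^\natural$-convex* functions are exactly the conjugates of these [12, Theorems 4.1 and 5.2]. L-convex and M-convex functions are special cases.

We call a family $\mathcal C\subseteq\bigcup_{n\ge1}\mathrm{Conv}_n$ a *network class* if it satisfies the following conditions. Each operation is required only when its result is proper.

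**(N1)** $\psi(p_1)$ and $\psi(p_1-p_2)$ belong to $\mathcal C$ for every $\psi\in\mathrm{Conv}_1$.

**(N2)** $\mathcal C$ is closed under addition and under the substitutions $g\mapsto g(p_{\sigma(1)},\dots,p_{\sigma(m)})$, for all maps $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$.

**(N3)** If $g(p,q)$ belongs to $\mathcal C$, so does the lower semicontinuous hull of $\inf_q g(p,q)$.

**(N4)** If $g\in\mathcal C$, then $\alpha g(b+\beta p)$ belongs to $\mathcal C$ for all $\alpha,\beta>0$ and all vectors $b$.

**(N5)** $\mathcal C$ is closed under epigraphical limits.

On the conjugate class $\mathcal C^\bullet=\{g^\bullet\mid g\in\mathcal C\}$, the operations (N2) and (N3) become infimal convolution, aggregation and restriction, up to closure. The L$^\natural$-convex functions form a network class. So does $\bigcup_n\mathrm{Conv}_n$, which we call *universal*.

Let $\mathcal Q(\mathcal C)$ be the family of quadratic forms in $\mathcal C$. It contains the Hessians of the Moreau envelopes of all members of $\mathcal C$ (Proposition 3.1), so it constrains the nonsmooth members too. Two forms $Q,Q'$ are *$C$-comparable* if $Q/C\le Q'\le CQ$. Two families of forms are *commensurable* if, for every $n$, there is $C_n$ such that each form in $n$ variables in either family is $C_n$-comparable to one in the other. Network classes $\mathcal C,\mathcal C'$ have the same *type* if $\mathcal Q(\mathcal C)$ and $\mathcal Q(\mathcal C')$ are commensurable.

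Put $\mathbf R^\times=\mathbf R\setminus\{0\}$. A *loss function* is a map $\lambda:\mathbf R^\times\to[0,1]$ with
$$\lambda(1/\gamma)=\lambda(\gamma),\qquad \lambda(\gamma\gamma')\le\lambda(\gamma)+\lambda(\gamma'),\qquad\lambda(e^r)\le|r|.$$
Two loss functions are *equivalent* if each is at most a constant multiple of the other. A *$\lambda$-Laplacian* is a finite nonnegative combination of the forms
$$p_i^2,\qquad (p_i-\gamma p_j)^2+\lambda(\gamma)^2p_i^2\quad(i\ne j,\ \gamma\in\mathbf R^\times).$$
The second form describes an arc with gain $\gamma$ and leakage $\lambda(\gamma)$.

**Theorem 1.1.**
(i) *For every non-universal network class $\mathcal C$ there is a loss function $\lambda$ such that $\mathcal Q(\mathcal C)$ is commensurable with the family of $\lambda$-Laplacians.*
(ii) *This $\lambda$ is unique up to equivalence, and every loss function occurs.*
*Hence the types of non-universal network classes correspond one-to-one to the equivalence classes of loss functions.*

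The first-order structure can be described without distortion constants. The *gain group* of $\mathcal C$ is
$$\Gamma=\{\gamma\in\mathbf R^\times\mid (p_1-\gamma p_2)^2\in\mathcal C\}.$$
We shall see that it is a closed subgroup of $\mathbf R^\times$. For any closed subgroup $\Gamma$, put
$$R_\Gamma=\{\pm\chi_i\}\cup\{\pm(\chi_i-\gamma\chi_j)\mid i\neq j,\ \gamma\in\Gamma\},$$
where $\chi_i$ is the $i$-th unit vector. Let $\mathcal K_\Gamma$ be the closed convex cone generated, in each dimension, by the forms $\langle a,p\rangle^2$ with $a\in R_\Gamma$. Let $\mathcal L_\Gamma$ be the closure, under epigraphical limits, of the smooth functions whose Hessians all lie in $\mathcal K_\Gamma$. It is a network class with gain group $\Gamma$, and $\mathcal L_{\{1\}}$ is the class of L$^\natural$-convex functions. We use the subscript $\pm$ for $\Gamma=\{\pm1\}$.

**Theorem 1.2.** *Let $\mathcal C$ be a non-universal network class with gain group $\Gamma$.*
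(i) *Let $f\in\mathcal C^\bullet$ and $x\in\operatorname{dom}f$. Suppose that $x$ is in the relative interior of $\operatorname{dom}f$ or that $f$ is polyhedral. Then $x$ minimizes $f$ if and only if $f'(x;a)\ge0$ for all $a\in R_\Gamma$.*
(ii) *Every polyhedral member of $\mathcal C$ belongs to $\mathcal L_\Gamma$. In particular, if $\Gamma=\{1\}$, the polyhedral members of $\mathcal C$ and $\mathcal C^\bullet$ are L$^\natural$-convex and M$^\natural$-convex, respectively.*
(iii) *The sets whose indicator functions lie in $\mathcal C\cup\mathcal C^\bullet$ are all polyhedra if and only if $\Gamma\subseteq\{\pm1\}$.*

Thus exchanges between two coordinates are forced as soon as a network class omits a single convex function.

The network example in [12] relies on Rockafellar's duality theorem, which needs no constraint qualification but concerns sums of *univariate* functions [14]. We extend that theorem to the multivariate classes themselves.

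**Theorem 1.3.** *Let each of $h_1,\dots,h_m$ be closed proper M$^\natural$-convex or L$^\natural$-convex, or more generally a member of $\mathcal L_\pm\cup\mathcal L_\pm^\bullet$. For arbitrary real matrices $A_k$ of matching sizes,*
$$\inf_z\sum_{k=1}^m h_k(A_kz)=\sup\Big\{-\sum_{k=1}^m h_k^\bullet(y_k)\ \Big|\ \sum_{k=1}^m A_k^{\mathrm T}y_k=\mathbf 0\Big\},$$
*unless the infimum is $+\infty$ and the supremum is $-\infty$.*

We say that $\mathcal C$ has *unqualified duality* if, with the same exception,
$$\inf_p\{g_1(p)+g_2(p)\}=\sup_x\{-g_1^\bullet(x)-g_2^\bullet(-x)\}$$
for all $g_1,g_2\in\mathcal C$ in the same variables. By Theorem 1.3, $\mathcal L_{\{1\}}$ and $\mathcal L_\pm$ have this property. No class of another type has it.

**Theorem 1.4.** *A network class $\mathcal C$ with unqualified duality has gain group $\Gamma=\{1\}$ or $\{\pm1\}$, and has the same type as $\mathcal L_\Gamma$. If, in addition, $\mathcal C$ is the smallest network class containing some set of polyhedral functions, then $\mathcal C\subseteq\mathcal L_\Gamma$.*

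The type does not determine the class (Remark 4.4), and the constants $C_n$ in our proof may grow exponentially with $n$.

The closest earlier classification known to us is that of Danilov and Koshevoy [6]. It relates classes of discrete convexity in a fixed lattice to unimodular systems, and it rests on integrality. Iwamasa [9] develops M-/L-convexity for the classical root systems, and Tamura and Tsurumi [16] study a convexity related to diagonal dominance. Polyhedra whose edges have at most two nonzero coordinates are studied in [7], and sums of squares of two-variable linear forms in [3]. These four papers treat particular classes. Theorem 1.1 is modeled on the theorem of Kahn and Kung [10] that, apart from degenerate cases, varieties of matroids come from finite fields or from gain graphs.

We borrow several ideas. The reduction to two-variable projections follows Baker and Pixley [1]. Describing a class by operations acting on it is standard for valued constraints [5]. Encoding linear systems by additions is familiar from reductions such as [8]. The last step in the proof of Theorem 1.3 is the $\varepsilon$-descent argument of monotropic programming [14], which was extended in [2, 4] under conditions on sums of $\varepsilon$-subdifferentials. Our new ingredient there is Theorem 5.1, which supplies such a condition for every M$^\natural$-convex and L$^\natural$-convex function.

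Section 2 fixes notation and gives examples. Theorem 1.1 is proved in Section 3, Theorem 1.2 in Section 4, and Theorems 1.3 and 1.4 in Section 5.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\delta_S$ for the indicator function of a set $S$ and $\|\cdot\|$ for the Euclidean norm. A *form* is a positive semidefinite quadratic form, and Hessians are regarded as forms. For a function $g$, we denote by $g^{(k)}$ its infimum over the $k$-th variable, and by $g_{ij}$ its infimum over all variables except $p_i$ and $p_j$.

The Moreau envelope of $g\in\mathrm{Conv}_n$ is
$$g^t(p)=\min_q\{g(q)+\|p-q\|^2/2t\}\qquad(t>0).$$
We use the following facts from [15, 1.25, 2.26, 7.4, 7.17 and 7.37].

- The function $g^t$ is finite and convex with Lipschitz gradient, $\inf g^t=\inf g$, and $g^t\uparrow g$ pointwise as $t\downarrow0$.
- A nondecreasing sequence in $\mathrm{Conv}_n$ epi-converges to its supremum. A nonincreasing one epi-converges to the lower semicontinuous hull of its infimum.
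- For finite convex functions with a finite limit, pointwise, locally uniform and epigraphical convergence coincide.
- If $g_k$ epi-converges to $g$ in $\mathrm{Conv}_n$, then $g_k^t\to g^t$ pointwise for every $t>0$.

A *quadratic class* $\mathcal K$ consists of one closed convex cone of forms in each dimension. It is required to contain $p_1^2$ and $(p_1-p_2)^2$, and to be closed under the substitutions in (N2) and under partial minimization. For a network class $\mathcal C$, the family $\mathcal Q(\mathcal C)$ is a quadratic class.

For $\gamma\in\mathbf R^\times$ and $s\ge0$, put
$$F_{\gamma,s}(p_1,p_2)=(p_1-\gamma p_2)^2+s^2p_1^2 .$$

### 2.2 Examples

**Example 2.1 (the class of a loss function).** Given a loss function $\lambda$, put $T(a)=a\lambda(a)$ for $a\ne0$ and $T(0)=0$. Let $\mu(a,b)$ be the median of $a,b,0$. Apply both maps coordinatewise, and let $\mathcal K^\lambda$ consist of the forms $Q$ with
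$$Q(Tp)\le 11\,Q(p),\qquad Q(\mu(p,q))\le Q(p)+Q(q)\qquad(\forall p,q).\tag{2.1}$$
These inequalities are preserved by nonnegative combinations, limits and substitutions. They are preserved by partial minimization as well: apply them to minimizing extensions of $p$ and $q$.

Every $\lambda$-Laplacian satisfies (2.1). This is clear for $p_1^2$, so consider $F_{\gamma,\lambda(\gamma)}$. The second inequality holds because $\mu$ is $1$-Lipschitz for the maximum norm and $\mu(\gamma a,\gamma b)=\gamma\mu(a,b)$.

For the first, note that $\lambda(\rho)\le2|\rho-1|$. This follows from $\lambda\le1$ if $|\rho-1|\ge1/2$, and from $\lambda(\rho)\le|\log\rho|$ otherwise. For $a,b\ne0$ we have $|\lambda(a)-\lambda(b)|\le\lambda(\gamma)+\lambda(\gamma b/a)$. Therefore
$$|T(a)-\gamma T(b)|=|a(\lambda(a)-\lambda(b))+(a-\gamma b)\lambda(b)|\le 3|a-\gamma b|+\lambda(\gamma)|a|.$$
The resulting bound also holds if $ab=0$. Since $(3X+Y)^2+Y^2\le11(X^2+Y^2)$, the first inequality follows.

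Hence $\mathcal K^\lambda$ is a quadratic class. It omits $(p_1+p_2+p_3)^2$, as the choice $p=(1,-1,0)$, $q=(1,0,-1)$ shows. Finally,
$$\text{if $F_{\gamma,s}$ is $C$-comparable to a form in $\mathcal K^\lambda$, then }\lambda(\gamma)\le4Cs.\tag{2.2}$$
Indeed, for $p=(\gamma,1)$ we have $\gamma^2\lambda(\gamma)^2\le F_{\gamma,s}(Tp)\le11C^2F_{\gamma,s}(p)=11C^2s^2\gamma^2$. □

**Example 2.2 (gain graphs).** For a closed subgroup $\Gamma$, the family $\mathcal K_\Gamma$ is a quadratic class. Only partial minimization needs checking. In a finite combination of generators, the terms containing a variable $q$ can be written as $c_k(q-\ell_k)^2$, where $c_k>0$ and $\ell_k$ is $0$ or $\gamma p_j$ with $\gamma\in\Gamma$. The minimum of their sum over $q$ is
$$\sum_{k<l}c_kc_l(\ell_k-\ell_l)^2\Big/\sum_kc_k,$$
which is again such a combination. For a limit of combinations, add $\varepsilon q^2$, pass to the limit, and then let $\varepsilon\downarrow0$.

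The function
$$\lambda_\Gamma(\gamma)=\min\big\{1,\ \inf\{|r|\mid\gamma e^r\in\Gamma\}\big\}$$
is a loss function with zero set $\Gamma$, so $\mathcal K_\Gamma\subseteq\mathcal K^{\lambda_\Gamma}$. By (2.2) with $s=0$, the form $(p_1-\gamma p_2)^2$ lies in $\mathcal K_\Gamma$ only if $\gamma\in\Gamma$. □

**Example 2.3 (a loss function not given by a subgroup).** Put $\lambda(\gamma)=1$ for $\gamma<0$, and
$$\lambda(e^r)=\tfrac12\{\operatorname{dist}(r,\mathbf Z)+\operatorname{dist}(r,\sqrt2\,\mathbf Z)\}.$$
This loss function vanishes only at $1$, but $\liminf_{\gamma\to\infty}\lambda(\gamma)=0$. It is therefore equivalent to no $\lambda_\Gamma$. □

## 3 Classification of Network Classes

### 3.1 Functions and Their Hessians

Let $\mathcal K$ be a quadratic class. Denote by $\mathcal F$ the set of finite convex functions $h$ such that all Hessians of the convolution $h*\rho$ lie in $\mathcal K$, for every smooth compactly supported probability density $\rho$. Call $h$ *regular* if it is smooth and strongly convex and all its Hessians lie in $\mathcal K$.

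Since the cones of $\mathcal K$ are closed and convex, $\mathcal F$ is closed under finite pointwise limits. It also contains every convex function with locally Lipschitz gradient whose Hessian lies in $\mathcal K$ almost everywhere. Each $h\in\mathcal F$ is a limit of regular functions $h*\rho+\varepsilon\|\cdot\|^2$. Define
$$\mathcal H(\mathcal K)=\Big\{g\in\bigcup_n\mathrm{Conv}_n\ \Big|\ g^t\in\mathcal F\text{ for all }t>0\Big\}.$$

**Proposition 3.1.**
(i) *$\mathcal H(\mathcal K)$ is a network class. It is the closure of $\mathcal F$ under epigraphical limits, and $\mathcal Q(\mathcal H(\mathcal K))=\mathcal K$.*
(ii) *Let $\mathcal C$ be a network class and $g\in\mathcal C$. Then $g^t\in\mathcal C$, and the Hessian of $g^t$ lies in $\mathcal Q(\mathcal C)$ wherever $\nabla g^t$ is differentiable. In particular, $\mathcal C\subseteq\mathcal H(\mathcal Q(\mathcal C))$.*

*Proof.* (i) By the chain rule and approximation, $\mathcal F$ is closed under (N2) and (N4).

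Suppose that $G\in\mathcal F$ and that $G(p,\cdot)$ has bounded sublevel sets for each $p$. Then $\min_qG(p,q)$ lies in $\mathcal F$. For regular $G$, the implicit function theorem shows that this function is smooth, and that its Hessian is a partial minimum of a Hessian of $G$. In general, take regular functions $G_k\to G$. For fixed $p$, choose a ball on whose boundary $G(p,\cdot)$ exceeds its value at the center. For large $k$ the minimizer of $G_k(p,\cdot)$ lies in this ball, so the minima converge.

In particular $\mathcal F$ is closed under Moreau envelopes, so $\mathcal F\subseteq\mathcal H(\mathcal K)$. The last fact in Section 2.1 gives (N5). Since $g^t\uparrow g$, the class $\mathcal H(\mathcal K)$ is the closure of $\mathcal F$. To obtain (N1), (N2) and (N4), replace each given function by its envelope and take the increasing limit.

For (N3), let $G\in\mathcal H(\mathcal K)$ and $\varepsilon>0$. The functions $\min_q\{G^t(p,q)+\varepsilon\|q\|^2\}$ lie in $\mathcal F$. By compactness of sublevel sets, they increase as $t\downarrow0$ to the proper function $\inf_q\{G(p,q)+\varepsilon\|q\|^2\}$. As $\varepsilon\downarrow0$, this decreases to $\inf_qG(p,q)$. Two applications of (N5) give (N3).

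Finally, if a form $Q$ lies in $\mathcal H(\mathcal K)$, then the forms $Q^t$ lie in $\mathcal K$ and converge to $Q$. The reverse inclusion is clear.

(ii) Conditions (N1)–(N3) give $g^t\in\mathcal C$. Affine functions belong to $\mathcal C$, and hence so does
$$2\beta^{-2}\{g^t(b+\beta p)-g^t(b)-\beta\langle\nabla g^t(b),p\rangle\}.\tag{3.1}$$
If $\nabla g^t$ is differentiable at $b$, this converges to the Hessian at $b$ as $\beta\downarrow0$. By Rademacher's theorem, almost every $b$ qualifies. □

Thus $\mathcal L_\Gamma=\mathcal H(\mathcal K_\Gamma)$ is a network class, and its gain group is $\Gamma$ by Example 2.2.

We record two consequences of the axioms for any network class $\mathcal C$. A variable can be fixed at $0$, by adding $\delta_{\{0\}}$ and minimizing over it. For a linear subspace $L$,
$$\delta_L\in\mathcal C\iff\operatorname{dist}(\cdot,L)^2\in\mathcal C,\tag{3.2}$$
by taking an envelope in one direction and increasing multiples in the other.

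### 3.2 A Criterion for Universality

**Theorem 3.2.** *A network class $\mathcal C$ is non-universal if and only if there is $K\ge1$ such that every form $Q\in\mathcal C$ in three variables satisfies*
$$Q(p)\le K\max_{k=1,2,3}Q^{(k)}(p)\qquad(p\in\mathbf R^3).\tag{3.3}$$
*In that case every form $Q\in\mathcal C$ in $n\ge2$ variables satisfies*
$$\max_{i<j}Q_{ij}(p_i,p_j)\le Q(p)\le K^{n-2}\max_{i<j}Q_{ij}(p_i,p_j).\tag{3.4}$$

**Lemma 3.3.** *A network class containing $(p_1-p_2-p_3+p_4)^2$ is universal.*

*Proof.* By (3.2), after fixing $p_4=0$, the class contains the indicator of $\{p_1=p_2+p_3\}$. Combining copies of this constraint and eliminating auxiliary variables gives the indicator of $\{q=\langle c,p\rangle\}$ for every integer vector $c$. Writing $q+\dots+q$ on the left gives the same for every rational $c$. With (N1) we obtain
$$\max_k\{\langle c_k,p\rangle+b_k\}=\min\{r\mid\langle c_k,p\rangle+b_k\le r\ (\forall k)\}$$
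for finitely many rational $c_k$ and real $b_k$. Real $c_k$ follow by a limit. Every closed proper convex function is an increasing limit of such maxima. □

*Proof of Theorem 3.2.* The form $(p_1+p_2+p_3)^2$ violates (3.3) for every $K$, so (3.3) fails in the universal class.

Conversely, suppose that no $K$ works. For each $\varepsilon\in(0,1)$ there are a form $Q(z)=\|Mz\|^2$ in $\mathcal C$, a point $p$ and numbers $t_1,t_2,t_3$ with
$$Q(p)=1,\qquad Q(p-t_k\chi_k)\le\varepsilon^2\quad(k=1,2,3).$$
Put $w=Mp$ and $w_k=t_kM\chi_k$. Then $\|w\|=1$, $\|w_k-w\|\le\varepsilon$ and $t_k\ne0$.

The ratios of the $t_k$ are uncontrolled, so we combine four copies of $Q$ in a way that cancels them. For $x=(x_{ij})_{i,j=1,2}$, define
$$P(x)=t_1^2\min_{y,z\in\mathbf R^2}\sum_{i,j}Q(x_{ij},y_i,z_j)=\min_{y,z\in\mathbf R^2}\sum_{i,j}\|x_{ij}w_1+y_iw_2+z_jw_3\|^2 .$$
The second expression results from rescaling $y$ and $z$. The first shows that $P\in\mathcal C$.

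Put $\Delta=x_{11}-x_{12}-x_{21}+x_{22}$. The alternating sum of the four vectors on the right is $\Delta w_1$, so $P(x)\ge(1-\varepsilon)^2\Delta^2/4$. On the other hand, we can choose $y,z$ depending only on $x$ such that $x_{ij}+y_i+z_j=(-1)^{i+j}\Delta/4$. This gives $P(x)\le\Delta^2/4+O(\varepsilon)$ for fixed $x$. Thus $P\to\Delta^2/4$ as $\varepsilon\to0$, and $\mathcal C$ is universal by Lemma 3.3.

It remains to prove (3.4). The left inequality and the case $n=2$ are trivial. For $n\ge3$, fix $p_4,\dots,p_n$. As a function of $z\in\mathbf R^3$,
$$Q(z,p_4,\dots,p_n)=Q_0(z-z^*)+c$$
for some $z^*$ and $c\ge0$, where $Q_0(z)=Q(z,\mathbf 0)$ belongs to $\mathcal C$. Since $K\geq 1$, (3.3) for $Q_0$ gives $Q(p)\le K\max_{k\le3}Q^{(k)}(p)$. Apply induction to the forms $Q^{(k)}$. □

**Remark 3.4.** No non-universal network class equals its conjugate class. It contains the indicator of $\{p_1=p_2=p_3\}$, whose conjugate is the indicator of $\{x_1+x_2+x_3=0\}$. The latter is excluded by (3.2) and (3.3). □

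### 3.3 Forms in Two Variables

By (3.4), it remains to understand forms in two variables. Every nondiagonal one is a positive multiple of
$$B_{\gamma,s}(p_1,p_2)=(p_1-\gamma p_2)^2+(\cosh s-1)(p_1^2+\gamma^2p_2^2)$$
for some $\gamma\in\mathbf R^\times$ and $s\ge0$. Here $s$ is the attenuation of classical two-port theory. It is additive under series connection: for $s,s'>0$,
$$\min_q\Big\{\frac{B_{\gamma,s}(p_1,q)}{\sinh s}+\frac{\gamma^2B_{\gamma',s'}(q,p_2)}{\sinh s'}\Big\}=\frac{B_{\gamma\gamma',s+s'}(p_1,p_2)}{\sinh(s+s')}.\tag{3.5}$$
To check this, put $a=p_1$ and $b=\gamma\gamma'p_2$, and minimize over $\gamma q$. The left side equals
$$a^2\coth s+b^2\coth s'-\frac{\sinh s\,\sinh s'}{\sinh(s+s')}\Big(\frac a{\sinh s}+\frac b{\sinh s'}\Big)^2,$$
and the addition formulas give (3.5).

For a network class $\mathcal C$, put $W=\{(\gamma,s)\mid s>0,\ B_{\gamma,s}\in\mathcal C\}$ and
$$\lambda_{\mathcal C}(\gamma)=\min\big\{1,\ \inf\{s+|r|\mid(\gamma e^r,s)\in W\}\big\}.$$

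**Lemma 3.5.** *The function $\lambda=\lambda_{\mathcal C}$ is a loss function. Its zero set is the gain group, which is a closed subgroup of $\mathbf R^\times$. There is an absolute constant $C$ such that:*
(i) *every form in $\mathcal C$ in two variables is $C$-comparable to a $\lambda$-Laplacian;*
(ii) *every $F_{\gamma,\lambda(\gamma)}$ is $C$-comparable to a form in $\mathcal C$.*

*Proof.* The set $W$ contains all pairs $(1,s)$ with $s>0$. It is stable under increasing $s$, which adds a diagonal form, and under inverting $\gamma$, which swaps the variables up to a positive factor. By (3.5) it is stable under $(\gamma,s),(\gamma',s')\mapsto(\gamma\gamma',s+s')$. These properties give the axioms of a loss function.

Since $\mathcal C$ is closed under limits, $\lambda(\gamma)=0$ if and only if $B_{\gamma,0}\in\mathcal C$. A loss function satisfies $|\lambda(\gamma e^r)-\lambda(\gamma)|\le|r|$, so it is continuous and its zero set is a closed subgroup.

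Write $\asymp$ for comparability with an absolute constant. We have
$$B_{\gamma,s}\asymp F_{\gamma,s}\asymp F_{\gamma e^r,s}\qquad(|r|\le s\le2).\tag{3.6}$$
The first relation follows from $s^2/2\le\cosh s-1\le s^2$ and $\gamma^2p_2^2\le2p_1^2+2(p_1-\gamma p_2)^2$. The second follows from
$$p_1-\gamma e^rp_2=e^r(p_1-\gamma p_2)+(1-e^r)p_1$$
and the same identity with the two gains interchanged. Moreover, $F_{\gamma,1}$ and all $B_{\gamma,s}$ with $s\ge1$ are comparable, with an absolute constant, to diagonal forms.

(i) Only $B_{\gamma,s}\in\mathcal C$ with $s<1$ remains to be considered. Then $s\ge\lambda(\gamma)$, so $F_{\gamma,s}$ is a $\lambda$-Laplacian, and (3.6) applies.

(ii) The cases $\lambda(\gamma)=0$ and $\lambda(\gamma)=1$ have been covered. Otherwise put $s=2\lambda(\gamma)$. There is $r$ with $|r|\le s$ and $(\gamma e^r,s)\in W$. By (3.6), $B_{\gamma e^r,s}\asymp F_{\gamma,s}\asymp F_{\gamma,\lambda(\gamma)}$. □

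*Proof of Theorem 1.1.* (i) Take $\lambda=\lambda_{\mathcal C}$. The case $n=1$ is trivial. For $n\ge2$, (3.4) shows that a form $Q\in\mathcal C$ is comparable to $\sum_{i<j}Q_{ij}$, with a constant depending only on $K$ and $n$. Apply Lemma 3.5 (i) to each summand. Conversely, apply Lemma 3.5 (ii) to each arc term of a $\lambda$-Laplacian.

(ii) Equivalent loss functions clearly give commensurable families. Suppose conversely that the $\lambda$-Laplacians and the $\lambda'$-Laplacians are commensurable. Then $F_{\gamma,\lambda'(\gamma)}$ is $C_2$-comparable to a form in $\mathcal K^\lambda$, so $\lambda\le4C_2\lambda'$ by (2.2). The reverse bound is symmetric.

Finally, let $\lambda$ be any loss function and put $\mathcal C=\mathcal H(\mathcal K^\lambda)$. This class is non-universal and $\mathcal Q(\mathcal C)=\mathcal K^\lambda$. Lemma 3.5 (ii) and (2.2) give $\lambda\le4C\lambda_{\mathcal C}$. Since $F_{\gamma,\lambda(\gamma)}\in\mathcal C$, Lemma 3.5 (i) and (2.2) for $\lambda_{\mathcal C}$ give $\lambda_{\mathcal C}\le4C\lambda$. Thus $\lambda$ is equivalent to $\lambda_{\mathcal C}$. □

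## 4 Combinatorial Structure of Network Classes

### 4.1 L$^\natural$-convex Functions

Call vectors $u,v$ *$\Gamma$-compatible* if $\langle a,u\rangle\langle a,v\rangle\ge0$ for all $a\in R_\Gamma$.

**Lemma 4.1.** *If $g\in\mathcal L_\Gamma$ and $u,v$ are $\Gamma$-compatible, then for all $p$,*
$$g(p+u)+g(p+v)\le g(p)+g(p+u+v).$$

*Proof.* For regular $g$, the right side minus the left side is
$$\int_0^1\!\!\int_0^1u^{\mathrm T}\nabla^2g(p+\alpha u+\beta v)\,v\;d\alpha\,d\beta\ \ge0 .$$
The inequality passes to pointwise limits. It therefore holds for the envelopes of any $g\in\mathcal L_\Gamma$, and then for $g$. □

**Proposition 4.2.** *$\mathcal L_{\{1\}}$ is the class of L$^\natural$-convex functions.*

*Proof.* Put $d=q-p$, $u=(d-\alpha\mathbf 1)\vee\mathbf 0$ and $v=d\wedge\alpha\mathbf 1$. Each of $u,v$ is obtained by applying to the entries of $d$ a nondecreasing function that vanishes at $0$. Hence they are $\{1\}$-compatible, and Lemma 4.1 gives (L$^\natural$F).

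Conversely, let $g$ be L$^\natural$-convex. By the first part, $g(q)+\|p-q\|^2/2t$ satisfies (L$^\natural$F) in $(p,q)$. Partial minimization preserves (L$^\natural$F), since its operations act coordinatewise. Thus $g^t$, the quotients (3.1), and their limits satisfy it. A form satisfying (L$^\natural$F) has a matrix with nonpositive off-diagonal entries and nonnegative row sums [12, Example 2.5], so it lies in $\mathcal K_{\{1\}}$. Hence $g\in\mathcal H(\mathcal K_{\{1\}})$. □

### 4.2 Sets and Polyhedral Functions

**Lemma 4.3.** *Let $\mathcal C$ be a non-universal network class with gain group $\Gamma$. If $\delta_S\in\mathcal C$, then $S$ is an intersection of closed half-spaces with outer normals in $R_\Gamma$.*

*Proof.* First let $S=L$ be a subspace. Its orthogonal complement is spanned by its nonzero vectors of minimal support. Let $a$ be one of these, with support $I$. The projection of $L$ to $\mathbf R^I$ is the hyperplane orthogonal to $a$, and its indicator lies in $\mathcal C$.

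If $|I|\ge3$, fix all but three of these variables at $0$. By (3.2), $\mathcal C$ then contains the square of a linear form with three nonzero coefficients, contradicting (3.3). If $|I|=2$, then (3.2) shows that $a$ is a multiple of a vector in $R_\Gamma$. The same is obvious if $|I|=1$. So $L^\perp$ is spanned by vectors in $R_\Gamma$.

Now let $S$ be general. For $b\in S$, the functions $\delta_S(b+\beta p)$ decrease as $\beta\downarrow0$. Hence the indicator of the tangent cone $T_b$ lies in $\mathcal C$. At a relative interior point, $T_b$ is the subspace $L$ parallel to the affine hull of $S$. The affine hull therefore has the required description.

Within its affine hull, $S$ is the intersection of its supporting half-spaces at the points $b$ where the supporting hyperplane is unique [13, Theorem 18.8]. At such a point, $T_b=\{p\in L\mid\langle c,p\rangle\le0\}$ for some nonzero $c\in L$. Put $L'=L\cap c^\perp$. On the open set $\langle c,p\rangle>0$ we have $\operatorname{dist}(p,T_b)=\operatorname{dist}(p,L')$. Proposition 3.1 (ii) and (3.2) give $\delta_{L'}\in\mathcal C$.

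By the first part, some $a\in R_\Gamma$ is orthogonal to $L'$ but not to $L$. Within the affine hull, $a$ or $-a$ defines the supporting half-space at $b$. □

*Proof of Theorem 1.2.* (i) Write $f=g^\bullet$ with $g\in\mathcal C$. Whenever $\partial f(x)$ is nonempty, its indicator is the increasing limit of $k\{g(p)+f(x)-\langle p,x\rangle\}$ as $k\to\infty$. So Lemma 4.3 applies to $\partial f(x)$.

Under either hypothesis of (i), $\partial f(x)$ is nonempty and has support function $f'(x;\cdot)$ [13, Theorems 23.4 and 23.10]. If $f'(x;a)\ge0$ for all $a\in R_\Gamma$, then every half-space provided by Lemma 4.3 contains $\mathbf 0$. Thus $\mathbf 0\in\partial f(x)$. The converse is obvious.

(ii) Let $g\in\mathcal C$ be polyhedral. Group the points of its domain by their active pieces and constraints. This writes the graph of $\partial g$ as a finite union of products $U\times V$ of convex sets. Monotonicity of $\partial g$ gives $\langle p-p',x-x'\rangle\ge0$ for $p,p'\in U$ and $x,x'\in V$. Swapping $x$ and $x'$ gives equality.

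The sets $U+tV$ cover $\mathbf R^n$, so their interiors cover almost every point. On $U+tV$, the minimizer in the definition of $g^t$ is the orthogonal projection onto the affine hull of $U$. On the interior, the Hessian of $g^t$ is therefore $\operatorname{dist}(\cdot,L)^2/t$, where $L$ is the subspace parallel to $U$.

By Proposition 3.1 (ii) and (3.2), $\delta_L\in\mathcal C$. By the proof of Lemma 4.3, $L^\perp$ is spanned by finitely many vectors $a\in R_\Gamma$. So $\delta_L$ is the increasing limit of the forms $k\sum_a\langle a,p\rangle^2$, and lies in $\mathcal L_\Gamma$. By (3.2), the Hessian lies in $\mathcal Q(\mathcal L_\Gamma)=\mathcal K_\Gamma$. Hence $g\in\mathcal L_\Gamma$. The last assertion follows from Proposition 4.2, since conjugation preserves polyhedrality.

(iii) If $\Gamma\subseteq\{\pm1\}$, then $R_\Gamma$ is finite, and Lemma 4.3 settles the sets in $\mathcal C$. Let $\delta_S\in\mathcal C^\bullet$. By the proof of (i), each normal cone $N=\partial\delta_S(x)$ with $x\in S$ is defined by homogeneous inequalities with normals in $R_\Gamma$. So only finitely many normal cones occur, and all are polyhedral. The set $S$ is the intersection, over these cones, of
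$$\{y\mid\langle p,y\rangle\le\delta_S^\bullet(p)\ (\forall p\in N)\}.$$
Each of these sets is a translate of the polar cone of $N$. Hence $S$ is a polyhedron.

If $\Gamma\not\subseteq\{\pm1\}$, it contains some $\gamma>1$. The indicator of
$$\{p\in\mathbf R^2\mid p_1-\gamma^kp_2\ge k\ \ (k=1,2,\dots)\}$$
then lies in $\mathcal C$, by (3.2) and the axioms. The projection of this set to the second coordinate is $(-\infty,0)$, so it is not a polyhedron. □

**Remark 4.4.** Polyhedrality cannot be dropped from Theorem 1.2 (ii). The forms $Q$ with $Q_0\le Q\le2Q_0$ for some $Q_0\in\mathcal K_{\{1\}}$ make up a quadratic class $\mathcal K$. The network class $\mathcal H(\mathcal K)$ has gain group $\{1\}$ and the same type as $\mathcal L_{\{1\}}$. It contains $p_1^2+p_2^2+\frac12(p_1+p_2)^2$, which is not L$^\natural$-convex. □

## 5 Duality

### 5.1 Approximate Subdifferentials

For $h\in\mathrm{Conv}_n$, $w\in\operatorname{dom}h$ and $\varepsilon>0$, put
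$$\partial_\varepsilon h(w)=\{y\mid h(w)+h^\bullet(y)-\langle w,y\rangle\le\varepsilon\}.$$
This set is nonempty, and [13, Section 23]
$$\sup_{y\in\partial_\varepsilon h(w)}\langle d,y\rangle=\inf_{\alpha>0}\frac{h(w+\alpha d)-h(w)+\varepsilon}{\alpha}.\tag{5.1}$$
It need not be a polyhedron. In our classes, however, a polyhedron fits between it and $\partial_{n^2\varepsilon}h(w)$.

**Theorem 5.1.** *Let $h$ have $n$ variables. Suppose that either $h\in\mathcal L_\pm$ and $\Omega=\{0,\pm1\}^n$, or $h\in\mathcal L_\pm^\bullet$ and $\Omega=R_\pm$. For $w\in\operatorname{dom}h$ and $\varepsilon>0$, the polyhedron*
$$P=\Big\{y\ \Big|\ \langle d,y\rangle\le\sup_{y'\in\partial_\varepsilon h(w)}\langle d,y'\rangle\ \ (\forall d\in\Omega)\Big\}$$
*satisfies $\partial_\varepsilon h(w)\subseteq P\subseteq\partial_{n^2\varepsilon}h(w)$.*

The second case needs two lemmas. In both, regularity refers to $\mathcal K_\pm$. Partial minima of regular functions are regular, by the implicit function theorem.

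**Lemma 5.2.** *If $g$ is regular in $n\ge2$ variables and $\min g=0$, then $g(p)\le\sum_{i<j}g_{ij}(p_i,p_j)$.*

*Proof.* The case $n=2$ is trivial. For $n\ge3$ we show that
$$\Phi=\sum_{k=1}^n g^{(k)}-(n-2)g\ \ge\ 0 .$$
The lemma then follows by induction, because each pair $\{i,j\}$ avoids exactly $n-2$ indices $k$.

Take a point $z$ with $x=\nabla g(z)\ne\mathbf 0$, and put $d_i=-\operatorname{sign}x_i$. Let $z'$ minimize $g$ on the line $z+\mathbf R\chi_k$. Then $x'=\nabla g(z')$ equals $\nabla g^{(k)}(z)$, and $x'_k=0$.

The matrix $H$ of any form in $\mathcal K_\pm$ satisfies $\sum_{i\ne k}|H_{ik}|\le H_{kk}$, since the generators do. Integrating from $z$ to $z'$ gives $\sum_{i\ne k}|x_i'-x_i|\le|x_k|$. Hence
$$\langle x',d\rangle\le-\|x\|_1+2|x_k|.$$
Summing over $k$ yields $\langle\nabla\Phi(z),d\rangle\le0$, while $\langle\nabla g(z),d\rangle=-\|x\|_1<0$.

Consequently, for $\theta>0$, a minimizer of $\Phi+\theta g$ on the compact set $\{g\le g(p)\}$ must have $\nabla g=\mathbf 0$. At that point $\Phi=g=0$. Thus $\Phi(p)+\theta g(p)\ge0$, and we let $\theta\downarrow0$. □

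**Lemma 5.3.** *Let $g\ge0$ be regular in $n$ variables. Suppose that for each $a\in R_\pm$ there is a point $q^a$ with $\langle a,q^a\rangle\ge\langle a,p\rangle$ and $g(q^a)\le\eta$. Then $g(p)\le n^2\eta$.*

*Proof.* We may assume that $\min g=0$ and $p=\mathbf 0$. For $n=1$ the claim follows from convexity.

For $n=2$ we prove $g(\mathbf 0)\le2\eta$, and may assume $g(\mathbf 0)>\eta$. The hypotheses are invariant under permutations and sign changes of coordinates. So we may also assume that $x=\nabla g(\mathbf 0)$ is a nonnegative combination of $\chi_1$ and $\chi_1+\chi_2$.

Put $q=q^{\chi_1}$ and $q'=q^{\chi_1+\chi_2}$. Convexity gives $\langle x,q\rangle<0$ and $\langle x,q'\rangle<0$. Since $q_1\ge0$, we get $q_1+q_2<0$. Since $q_1'+q_2'\ge0$, we get $q_1'<0$. Thus $-q$ and $q'$ lie in the cone $\{z\mid z_1\le0\le z_1+z_2\}$, on which none of $z_1$, $z_2$, $z_1\pm z_2$ changes sign. They are therefore $\{\pm1\}$-compatible, and Lemma 4.1 at the point $q$ gives
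$$g(\mathbf 0)+g(q+q')\le g(q)+g(q')\le2\eta .$$

For $n\ge3$, apply this case to each $g_{ij}$ and use Lemma 5.2. □

*Proof of Theorem 5.1.* The first inclusion is trivial.

Let $h\in\mathcal L_\pm$ and $y\in P$. By (5.1),
$$h(w+\alpha\omega)-h(w)\ge\alpha\langle\omega,y\rangle-\varepsilon\qquad(\omega\in\Omega,\ \alpha>0).$$
Given $d\in\mathbf R^n$, let $\theta_1>\dots>\theta_r$ be the distinct nonzero values of $|d_i|$, and put $\theta_{r+1}=0$. Let $\omega^k_i=\operatorname{sign}d_i$ if $|d_i|\ge\theta_k$, and $\omega_i^k=0$ otherwise. Then $d=\sum_k\alpha_k\omega^k$ with $\alpha_k=\theta_k-\theta_{k+1}$.

Each term and each partial sum is obtained by applying an odd nondecreasing function to the entries of $d$. Any two such vectors are $\{\pm1\}$-compatible. Repeated use of Lemma 4.1 gives
$$h(w+d)-h(w)\ge\sum_{k=1}^r\{h(w+\alpha_k\omega^k)-h(w)\}\ge\langle d,y\rangle-n\varepsilon .$$
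Hence $y\in\partial_{n\varepsilon}h(w)$.

Now let $h\in\mathcal L_\pm^\bullet$ and $y\in P$. The function $g=h^\bullet-\langle w,\cdot\rangle+h(w)$ is nonnegative and belongs to $\mathcal L_\pm$, and $\partial_\varepsilon h(w)=\{g\le\varepsilon\}$. Fix $t,\theta>0$. For each $a\in R_\pm$, choose $s^a$ with $g(s^a)\le\varepsilon$ and $\langle a,s^a\rangle\ge\langle a,y\rangle-\theta$. The point $q^a=s^a+\theta a$ satisfies
$$\langle a,q^a\rangle\ge\langle a,y\rangle,\qquad g^t(q^a)\le\varepsilon+\theta^2/t .$$
Since $g^t$ is a pointwise limit of nonnegative regular functions, Lemma 5.3 gives $g^t(y)\le n^2(\varepsilon+\theta^2/t)$. Letting $\theta\downarrow0$ and then $t\downarrow0$, we obtain $g(y)\le n^2\varepsilon$. □

A first consequence is a quantitative form of the optimality criterion [12, Theorem 3.14]. It needs no smoothness or strong convexity.

**Corollary 5.4.** *If $f\in\mathrm{Conv}_n$ is M-convex and $x\in\operatorname{dom}f$, then*
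$$f(x)-\inf f\le n^2\sup_{i,j,\ \alpha\ge0}\{f(x)-f(x+\alpha(\chi_i-\chi_j))\}.$$

*Proof.* We may assume that the supremum is finite. Let $\varepsilon$ exceed it. The coordinate sum is constant on $\operatorname{dom}f$ [12, Proposition 3.2], so the other directions in $R_\pm$ leave the domain. Hence (5.1) is nonnegative for all $d\in R_\pm$, and Theorem 5.1 gives $\mathbf 0\in\partial_{n^2\varepsilon}f(x)$. □

### 5.2 Duality without Constraint Qualification

*Proof of Theorem 1.3.* Put $H(w_1,\dots,w_m)=\sum_kh_k(w_k)$, and let $L$ be the range of $z\mapsto(A_1z,\dots,A_mz)$. The two sides of the theorem are
$$v=\inf_LH,\qquad v^*=-\inf_{L^\perp}H^\bullet .$$
We always have $v^*\le v$, so the case $v=-\infty$ is trivial.

Suppose that $v$ is finite. Given $\varepsilon>0$, choose $w\in L$ with $H(w)\le v+\varepsilon$. Let $P$ be the product of the polyhedra that Theorem 5.1 gives for $h_k$ at $w_k$. Then
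$$\partial_\varepsilon H(w)\subseteq P\subseteq\partial_{N\varepsilon}H(w),$$
where $N$ is the sum of the squared dimensions of the blocks.

If $P$ and $L^\perp$ were disjoint, these two nonempty polyhedra could be strongly separated [13, Corollary 19.3.3]. There would be $d\in L$ with $\sup_{y\in P}\langle d,y\rangle<0$. By (5.1), we would have $H(w+\alpha d)<H(w)-\varepsilon\le v$ for some $\alpha>0$, a contradiction.

So there is $y\in P\cap L^\perp$, and it satisfies $H(w)+H^\bullet(y)\le N\varepsilon$. Hence $v^*\ge v-N\varepsilon$ for every $\varepsilon>0$, and $v^*=v$.

The hypothesis on the $h_k$ is invariant under conjugation. The same argument for $H^\bullet$ and $L^\perp$ therefore gives $v=v^*$ whenever $v^*$ is finite. The only remaining case with $v^*<v$ is the excluded one. □

**Corollary 5.5.** *Let $h_1,\dots,h_m$ be as in Theorem 1.3. If the function*
$$\varphi(u)=\inf\Big\{\sum_kh_k(w_k)\ \Big|\ \sum_kA_kw_k=u\Big\}$$
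*is finite at some point, then it is closed and proper, and its conjugate is $\psi(y)=\sum_kh_k^\bullet(A_k^{\mathrm T}y)$.*

*Proof.* Apply Theorem 1.3 with the additional L$^\natural$-convex function $\delta_{\{u\}}$, evaluated at $\sum_kA_kw_k$. The dual value is $\psi^\bullet(u)$. Finiteness of $\varphi$ at one point shows that $\psi$ is proper. The exceptional case then never occurs, so $\varphi=\psi^\bullet$. Since $\psi$ is closed, $\varphi^\bullet=\psi$. □

In particular, an infimal convolution of M$^\natural$-convex and L$^\natural$-convex functions, in any combination, is closed as soon as it is finite somewhere.

### 5.3 Classes with Unqualified Duality

*Proof of Theorem 1.4.* Let $\lambda=\lambda_{\mathcal C}$.

**Claim.** $\liminf_{|\gamma|\to\infty}\lambda(\gamma)>0$.

Suppose not. After squaring, we find $\gamma_k\ge k^2$ with $\lambda(\gamma_k)\le k^{-2}$ for $k=1,2,\dots$. By Lemma 3.5 there are forms $Q_k\in\mathcal C$ that are $C$-comparable to $F_{\gamma_k,\lambda(\gamma_k)}$. Define
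$$G_k(p_1,p_2)=\inf\{Q_k(q_1,q_2)\mid q_1\le p_1,\ q_2\ge p_2+k/\gamma_k\},\qquad G=\sum_{k\ge1}G_k .$$
Each $G_k$ is finite, nonnegative and convex, and belongs to $\mathcal C$.

Let $p_2<0$ and $p_1\ge1/|p_2|$. If $k\le p_1$, the point $q=(k,k/\gamma_k)$ is feasible and gives $G_k(p)\le Ck^{-2}$. If $k>p_1$, then $k/\gamma_k\le1/k<|p_2|$, so $q=\mathbf 0$ is feasible and $G_k(p)=0$. Thus $G(p)\le2C$. In particular $G$ is proper, and $G\in\mathcal C$ by (N5).

Now let $p_2=0$. For $k\ge p_1+1$, every feasible $q$ has $\gamma_kq_2-q_1\ge1$, so $G_k(p)\ge1/C$. Thus $G(p_1,0)=+\infty$ for all $p_1$.

Take $g_1=G$ and $g_2=\delta_{\{p_2=0\}}$. The primal value is $+\infty$. The dual value is $\sup_{\xi\in\mathbf R}\inf_p\{G(p)-\xi p_2\}$. It is at least $0$, by taking $\xi=0$, and at most $2C$, by letting $p_2\uparrow0$. This contradicts unqualified duality and proves the claim.

By the claim, $\Gamma$ is bounded. Hence $\Gamma\subseteq\{\pm1\}$, and $\mathcal C$ is non-universal. We show that $\lambda$ is equivalent to $\lambda_\Gamma$. The axioms of a loss function give $\lambda\le\lambda_\Gamma$. The claim, together with symmetry and continuity of $\lambda$, gives $c>0$ such that $\lambda\ge c$ wherever $\lambda_\Gamma=1$.

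Any other point outside $\Gamma$ has the form $\gamma=\gamma_0e^r$ with $\gamma_0\in\Gamma$ and $0<|r|<1$. Put $m=\lceil1/|r|\rceil\le2/|r|$. Then $\lambda_\Gamma(e^{mr})=1$, and
$$\lambda(\gamma)=\lambda(e^r)\ge\lambda(e^{mr})/m\ge c|r|/2=(c/2)\,\lambda_\Gamma(\gamma).$$
So $\lambda$ is equivalent to $\lambda_\Gamma$.

The class $\mathcal L_\Gamma$ also has gain group $\Gamma$, and it has unqualified duality by Theorem 1.3. Its loss function is therefore equivalent to $\lambda_\Gamma$ as well. By Theorem 1.1, $\mathcal C$ and $\mathcal L_\Gamma$ have the same type.

Finally, by Theorem 1.2 (ii), the network class $\mathcal L_\Gamma$ contains all polyhedral members of $\mathcal C$. If these generate $\mathcal C$, then $\mathcal C\subseteq\mathcal L_\Gamma$. □
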